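\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\hat{\mathcal{J}}^{j}}
\newcommand{\Jt}{\widetilde{\mathcal{J}}^{j}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{A short proof of the Q-linear convergence of alternating minimisation-gradient descent for the conditional-value-at-risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

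\begin{abstract}
Ganesh and Nobile proved that their Alternating Minimisation-Gradient Descent (AMGD) algorithm converges Q-linearly in mean square when the objective is $\mu$-strongly convex with an $L$-Lipschitz gradient and the relative gradient error $\eta$ is small.
We give a short, self-contained proof of this theorem.
It consists of one elementary inequality for an inexact gradient step, applied between two points that share their first coordinate.
The proof covers all step sizes $\alpha\le 1/L$ and all $\eta<\mu/L$, a range of tolerances at least twice as wide as the original one, with explicit constants.
The same inequality gives R-linear convergence for $\eta<\sqrt{\mu/L}$, and an example shows that this last threshold is optimal up to a factor of two.
\end{abstract}

\noindent{\small\textbf{Keywords ---} CVaR, Optimisation Under Uncertainty, Gradient Descent, Inexact Gradients, Linear Convergence.}

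\section{Introduction}\label{sec:intro}
Engineering designs are often computed from models whose inputs are uncertain.
When rare unfavourable outcomes matter, one minimises a risk-measure of the model output, and a common choice is the Conditional-Value-at-Risk (CVaR).
By a formula of Rockafellar and Uryasev \cite{RU}, this amounts to minimising a function $\J(\theta,z)$ jointly over the design $z\in\R^d$ and a scalar $\theta$, which plays the role of a quantile.
The gradient of $\J$ is an expectation and has to be estimated, for instance by the Multi-Level Monte Carlo (MLMC) method.

The Alternating Minimisation-Gradient Descent (AMGD) algorithm minimises an estimate of $\J$ over $\theta$ and then takes an inexact gradient step in $z$.
A scheme of this kind appears in the work of Beiser et al.\ \cite{BKUW}.
Ganesh and Nobile \cite{GN} combined it with MLMC estimators whose error is at most a fraction $\eta$ of the gradient norm.
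Such relative accuracy conditions go back to Polyak \cite{Polyak} and, in the sampling context, to Byrd et al.\ \cite{BCNW}.
The main theorem of \cite{GN}, Theorem~3.1 there, asserts Q-linear convergence in mean square.

The proof in \cite{GN} follows the analysis of \cite{BKUW}.
It expands $\norm{z_{j+1}-z^*}^2$ and estimates three groups of terms separately, using the conditional Minkowski and Cauchy--Schwarz inequalities.
It invokes \cite[Lemma~2.1]{BKUW} twice, the second time to solve a quadratic inequality for the gradient norm, and finally balances the resulting constants.
We know of no other proof of this theorem, although related results have appeared since.
Pieraccini and Vanzan \cite{PV} analyse an alternating scheme for a smoothed CVaR under different, relaxed hypotheses.
Baumgarten et al.\ \cite{BGSV} treat a non-alternating MLMC gradient method for the entropic risk-measure, again by expanding the squared distance and using a gradient bound from \cite{BKUW}.

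The contribution of the present note is a shorter route to the theorem of \cite{GN}.
The estimated $\theta$-derivative vanishes at $\theta_j$, a fact that \cite{GN} also uses.
The move from $(\theta_j,z_j)$ to $(\theta_j,z_{j+1})$ is therefore an inexact gradient step in all $d+1$ variables.
We apply to it the classical three-point argument of proximal gradient analysis \cite[Lemma~2.3]{BT}, \cite[Chapter~10]{Beck}; versions with gradient errors can be found in \cite{SLB,XBBN}.
That argument is not ours, but it takes a few lines and we give it in full.
Our observation is that in this setting it leaves no trace of $\theta_j$ on the right-hand side, and no gradient norm other than the error.
The theorem then follows on taking a single expectation, with no cited lemma and no constants to tune.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:algorithm} states the algorithm and contains the whole proof of the convergence theorem.
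Section~\ref{sec:tolerance}, which that proof does not need, examines how large $\eta$ may be.

\section{Problem formulation}\label{sec:problem}
We write $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm.
Let $Q(z)$ be an integrable random output depending on the design $z\in\R^d$, and fix a significance $\tau\in(0,1)$.
The CVaR of $Q(z)$ equals $\min_\theta\mathcal{R}(\theta,Q(z))$ \cite{RU}, where
\begin{equation}
\mathcal{R}(\theta,Q):=\theta+\frac{\E[(Q-\theta)^+]}{1-\tau}.
\end{equation}
The problem studied in \cite{GN} is to minimise
\begin{equation}\label{eq:objective}
\J(\theta,z):=\mathcal{R}(\theta,Q(z))+\kappa\norm{z-z_{ref}}^2
\end{equation}
over $w=(\theta,z)\in\R\times\R^d$, for a given weight $\kappa$ and reference design $z_{ref}$.
Gradient methods are motivated there by the following auxiliary result \cite[Theorem~2.1]{GN}.

\begin{theorem}\label{thm:frechet}
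Let $1<p<\infty$, and let $Q\in\mathrm{L}^p$ have an atom-free law.
Then, for every $\theta$, the map $\mathcal{R}:\R\times\mathrm{L}^p\to\R$ is Fr\'echet differentiable at $(\theta,Q)$, with
\begin{equation}\label{eq:frechet}
D\mathcal{R}(\theta,Q)(\delta\theta,\delta Q)=\delta\theta+\frac{\E[\ind_{\{Q\ge\theta\}}(\delta Q-\delta\theta)]}{1-\tau}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:appendix}, where we also show that the case $p=1$, allowed in \cite{GN}, must be excluded.
\end{proof}

The convergence theorem uses neither this result nor the particular form of Eq.~\eqref{eq:objective}.
From now on, as in \cite[Theorem~3.1]{GN}, $\J:\R\times\R^d\to\R$ is a general differentiable function with gradient $\nabla\J=(\J_\theta,\J_z)$.

\section{Gradient based optimisation algorithm}\label{sec:algorithm}
Fix a step size $\alpha>0$, an initial design $z_0$ and an interval $\Theta\subset\R$, which may change with the iteration.
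At iteration $j\ge0$ we are given approximations $\Jh(\cdot,z_j)$ of $\J(\cdot,z_j)$ and $\Jt_z(\cdot,z_j)$ of $\J_z(\cdot,z_j)$ on $\Theta$.
They may be random and biased, and $\Jt_z$ need not be the $z$-derivative of $\Jh$.
Like the splines of \cite{GN}, the first is continuously differentiable in $\theta$ and the second is continuous.
The AMGD iteration is
\begin{equation}\label{eq:amgd}
\theta_j\in\operatorname*{arg\,min}_{\theta\in\Theta}\Jh(\theta,z_j),\qquad z_{j+1}=z_j-\alpha\Jt_z(\theta_j,z_j).
\end{equation}
We keep the standing convention of \cite[Section~3]{GN} that $\theta_j$ is interior to $\Theta$, so that $\Jh_\theta(\theta_j,z_j)=0$; Remark~2 treats boundary minimisers.

Let $\E_j$ denote expectation conditional on iterations $0,\dots,j-1$, which determine $\theta_{j-1}$ and $z_j$.
The accuracy condition of \cite{GN} is that, for $j\ge1$,
\begin{equation}\label{eq:accuracy}
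\E_j\Big[\big\|(\Jh_\theta-\J_\theta)(\cdot,z_j)\big\|_{\mathrm{L}^\infty(\Theta)}^2+\sum_{k=1}^d\big\|(\Jt_{z,k}-\J_{z,k})(\cdot,z_j)\big\|_{\mathrm{L}^\infty(\Theta)}^2\Big]\le\eta^2\norm{\nabla\J(\theta_{j-1},z_j)}^2.
\end{equation}

\subsection{Convergence analysis}
The hypotheses on the objective are those of \cite{GN}.

\begin{assumption}\label{ass:convex}
There is $\mu>0$ such that $\J(v)\ge\J(w)+\inner{\nabla\J(w),v-w}+\frac{\mu}{2}\norm{v-w}^2$ for all $v,w$.
\end{assumption}

\begin{assumption}\label{ass:lipschitz}
There is $L>0$ such that $\norm{\nabla\J(v)-\nabla\J(w)}\le L\norm{v-w}$ for all $v,w$.
\end{assumption}

Then $\mu\le L$, and $\J$ has a unique minimiser $w^*=(\theta^*,z^*)$.
In Lemma~\ref{lem:step} and in the proofs we translate the variables and subtract a constant, so that $w^*=0$ and $\J(0)=0$.
Since $\nabla\J(0)=0$, the assumptions give
\begin{equation}\label{eq:basic}
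\mu\norm{v}^2\le2\J(v),\qquad\norm{\nabla\J(v)}\le L\norm{v}.
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:convex} and~\ref{ass:lipschitz} hold and let $0<\alpha\le1/L$.
For any $w,e\in\R^{d+1}$, the point $v=w-\alpha(\nabla\J(w)+e)$ satisfies
\begin{equation}\label{eq:step}
2\alpha\J(v)\le(1-\alpha\mu)\big(\norm{w}^2-\norm{v}^2\big)+\frac{\alpha}{\mu}\norm{e}^2.
\end{equation}
\end{lemma}
\begin{proof}
Integrating Assumption~\ref{ass:lipschitz} along the segment from $w$ to $v$, and applying Assumption~\ref{ass:convex} to the points $0$ and $w$, we get
\begin{align}
\J(v)&\le\J(w)+\inner{\nabla\J(w),v-w}+\tfrac{L}{2}\norm{v-w}^2,\label{eq:descent}\\
\J(w)&\le\inner{\nabla\J(w),w}-\tfrac{\mu}{2}\norm{w}^2.\nonumber
\end{align}
Add these, multiply by $2\alpha$, and use $\alpha L\le1$ and $\alpha\nabla\J(w)=w-v-\alpha e$:
\begin{align*}
2\alpha\J(v)+\alpha\mu\norm{w}^2&\le2\inner{w-v,v}+\norm{w-v}^2-2\alpha\inner{e,v}\\
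&=\norm{w}^2-\norm{v}^2-2\alpha\inner{e,v}.
\end{align*}
The bound $-2\inner{e,v}\le\mu\norm{v}^2+\norm{e}^2/\mu$ now gives Eq.~\eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:lipschitz} hold, let $0<\alpha\le1/L$, and suppose that Eq.~\eqref{eq:accuracy} holds with $0<\eta<\mu/L$.
Set
\begin{equation*}
\rho:=\eta L/\mu,\qquad C_1:=\alpha\mu,\qquad\xi:=1-\alpha\mu(1-\rho^2).
\end{equation*}
Then $0<\xi<1$, and for all $j\ge1$ the iterates in Eq.~\eqref{eq:amgd} satisfy
\begin{equation}\label{eq:main}
\E\big[\norm{z_{j+1}-z^*}^2+C_1(\theta_j-\theta^*)^2\big]\le\xi\,\E\big[\norm{z_j-z^*}^2+C_1(\theta_{j-1}-\theta^*)^2\big].
\end{equation}
\end{theorem}
\begin{proof}
Put $w_j:=(\theta_j,z_j)$ and $v_j:=(\theta_{j-1},z_j)$, and let $e_j:=(\Jh_\theta,\Jt_z)(w_j)-\nabla\J(w_j)$ be the gradient error.
Because $\Jh_\theta(w_j)=0$, we have $v_{j+1}=w_j-\alpha(\nabla\J(w_j)+e_j)$.
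The points $w_j$ and $v_{j+1}$ share their first coordinate, so Lemma~\ref{lem:step} reads
\begin{equation}\label{eq:key}
(1-\alpha\mu)\norm{z_{j+1}}^2+2\alpha\J(v_{j+1})\le(1-\alpha\mu)\norm{z_j}^2+\frac{\alpha}{\mu}\norm{e_j}^2.
\end{equation}
By Eq.~\eqref{eq:basic}, the left-hand side is at least $\norm{z_{j+1}}^2+\alpha\mu\theta_j^2$.
By Eqs.~\eqref{eq:accuracy} and~\eqref{eq:basic}, $\E_j[\norm{e_j}^2]\le\eta^2\norm{\nabla\J(v_j)}^2\le\mu^2\rho^2(\norm{z_j}^2+\theta_{j-1}^2)$.
Hence
\begin{equation*}
\E_j\big[\norm{z_{j+1}}^2+\alpha\mu\theta_j^2\big]\le\xi\norm{z_j}^2+\rho^2\alpha\mu\theta_{j-1}^2.
\end{equation*}
Since $0<\alpha\mu\le1$ and $\xi=(1-\alpha\mu)+\alpha\mu\rho^2$, we have $0<\rho^2\le\xi<1$.
Taking expectations gives Eq.~\eqref{eq:main}.
\end{proof}

\paragraph{Remark 1.}
Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{GN} in full.
That theorem asserts Eq.~\eqref{eq:main} for some $C_1>0$ and $\xi\in(0,1)$, under the same assumptions and for the same step sizes.
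Its statement does not quantify $\eta$, and the restriction on $\eta$ appears at the end of its proof:
\begin{equation*}
\eta<\eta_0:=\sqrt{1+\alpha\mu/\tilde L^2}-1,\qquad\tilde L:=1+\sqrt{1-\alpha\mu}.
\end{equation*}
As $\tilde L\ge1$, we have $\eta_0<\alpha\mu/2\le\mu/(2L)$.
The range $\eta<\mu/L$ is thus more than twice as wide, and it does not shrink as $\alpha\to0$.
Proposition~\ref{prop:cycle} shows that some restriction on $\eta$ is necessary.

\paragraph{Remark 2.}
The interior convention can be dropped if $\theta^*\in\Theta$.
Minimality of $\theta_j$ then gives $\Jh_\theta(w_j)(\theta_j-\theta^*)\le0$.
In the translated variables, this implies $\alpha\inner{\nabla\J(w_j)+e_j,v_{j+1}}\le\inner{w_j-v_{j+1},v_{j+1}}$.
The proof of Lemma~\ref{lem:step} uses the definition of $v$ only through this inequality, so Eq.~\eqref{eq:key} and its consequences remain valid.

\paragraph{Remark 3.}
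The proof of Theorem~\ref{thm:main} needs the two assumptions only on a convex set containing $w^*$ and the points $w_j$, $v_j$.
This matters for the objective in Eq.~\eqref{eq:objective}, which is globally Lipschitz in $\theta$ and so can be strongly convex only on a region where $\theta$ is bounded.

\section{Range of admissible tolerances}\label{sec:tolerance}
If we keep the objective value in Eq.~\eqref{eq:key} instead of bounding it from below, we obtain convergence for larger tolerances.

\begin{proposition}\label{prop:wide}
Let Assumptions~\ref{ass:convex} and~\ref{ass:lipschitz} hold, let $0<\alpha\le1/L$, and suppose that Eq.~\eqref{eq:accuracy} holds with $q:=\eta^2L/\mu<1$.
Define
\begin{equation*}
V_j:=(1-\alpha\mu)\norm{z_j-z^*}^2+2\alpha\big(\J(\theta_{j-1},z_j)-\J(w^*)\big).
\end{equation*}
Then $\E_j[V_{j+1}]\le(1-\alpha\mu(1-q))V_j$ for $j\ge1$, and consequently
\begin{equation*}
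\E\big[\norm{z_{j+1}-z^*}^2+\alpha\mu(\theta_j-\theta^*)^2\big]\le\big(1-\alpha\mu(1-q)\big)^j\,\E[V_1].
\end{equation*}
\end{proposition}
\begin{proof}
Eq.~\eqref{eq:descent} holds for all $v,w$.
Taking $v=w-\nabla\J(w)/L$ and using $\J(v)\ge0$ gives $\norm{\nabla\J(w)}^2\le2L\J(w)$, so that $\E_j[\norm{e_j}^2]\le2\mu q\J(v_j)$.
The derivation of Eq.~\eqref{eq:key} did not involve $\eta$, and that inequality now yields
\begin{equation*}
\E_j[V_{j+1}]\le V_j-2\alpha(1-q)\J(v_j).
\end{equation*}
By Eq.~\eqref{eq:basic}, $\norm{z_j}^2+\alpha\mu\theta_{j-1}^2\le V_j\le2\J(v_j)/\mu$.
The upper bound gives the first claim, and the lower bound then gives the second.
\end{proof}

Since $2\sqrt{\mu L}/(\mu+L)<2\sqrt{\mu/L}$, the next result shows that no threshold valid for all $\alpha\le1/L$ can exceed $\sqrt{\mu/L}$ by a factor of two.

\begin{proposition}\label{prop:cycle}
Let $0<\mu\le L$, $d=1$ and $\eta>2\sqrt{\mu L}/(\mu+L)$.
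There is a quadratic $\J$ satisfying Assumptions~\ref{ass:convex} and~\ref{ass:lipschitz} with the following property.
For every sufficiently small $\alpha>0$, there are a design $z_0$ and approximations satisfying Eq.~\eqref{eq:accuracy} for which $\theta_j=(-1)^j$ and $|z_j|$ is constant.
\end{proposition}
\begin{proof}
Take $\J(\theta,z)=\frac12(a\theta^2+2b\theta z+cz^2)$ with
\begin{equation*}
a=\frac{2\mu L}{\mu+L},\qquad b=\frac{\sqrt{\mu L}\,(L-\mu)}{\mu+L},\qquad c=\frac{\mu^2+L^2}{\mu+L}.
\end{equation*}
Then $a+c=\mu+L$ and $ac-b^2=a^2+b^2=\mu L$.
In particular, the Hessian has eigenvalues $\mu$ and $L$.
For $\alpha\le1/L$, set $z_0=\zeta:=\alpha b/(2-\alpha c)$, $\Theta=[-2,2]$ and
\begin{equation*}
\Jh(\theta,z)=\J(\theta,z)-(-1)^j(a+b\zeta)\theta,\qquad\Jt_z=\J_z.
\end{equation*}
If $z_j=(-1)^j\zeta$, then $\Jh_\theta(\theta,z_j)=a(\theta-(-1)^j)$.
Hence $\theta_j=(-1)^j$ and $z_{j+1}=(-1)^j(\zeta-\alpha b-\alpha c\zeta)=(-1)^{j+1}\zeta$, and by induction these formulas hold for all $j$.
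Eq.~\eqref{eq:accuracy} becomes
\begin{equation*}
(a+b\zeta)^2\le\eta^2\big((a-b\zeta)^2+(b-c\zeta)^2\big).
\end{equation*}
This holds for small $\alpha$, because $\zeta\to0$ as $\alpha\to0$ and $a^2/(a^2+b^2)=4\mu L/(\mu+L)^2<\eta^2$.
\end{proof}

\section{Conclusions}
The convergence theorem of Ganesh and Nobile follows from the pathwise inequality in Eq.~\eqref{eq:key} and one expectation.
This gives the weight $C_1=\alpha\mu$ and an explicit contraction factor for every $\eta<\mu/L$.
The same inequality gives R-linear convergence for every $\eta<\sqrt{\mu/L}$, which is the correct order for a tolerance independent of the step size.
We have not determined the best constant in that threshold.

\appendix
\section{Proof of Theorem~\ref{thm:frechet}}\label{sec:appendix}
We use the H\"older and Markov inequalities as in \cite[Appendix~A]{GN}.
The three-term splitting made there is replaced by one pointwise bound, of a kind familiar from semismooth Newton methods \cite{HIK}.

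Put $Y=Q-\theta$ and $H=\delta Q-\delta\theta$.
The remainder in the expansion of $\mathcal{R}$ is $\E[r]/(1-\tau)$, where
\begin{equation*}
r:=(Y+H)^+-Y^+-\ind_{\{Y\ge0\}}H.
\end{equation*}
This equals $(-Y-H)^+$ if $Y\ge0$ and $(Y+H)^+$ if $Y<0$, so $0\le r\le|H|\ind_{\{|Y|\le|H|\}}$.
For every $\epsilon>0$, therefore,
\begin{equation*}
\E[r]\le\norm{H}_{\mathrm{L}^p}\Prob(|Y|\le|H|)^{1-1/p}\le\norm{H}_{\mathrm{L}^p}\Big(\Prob(|Y|\le\epsilon)+\epsilon^{-p}\norm{H}_{\mathrm{L}^p}^p\Big)^{1-1/p}.
\end{equation*}
Let $\norm{H}_{\mathrm{L}^p}\to0$ and then $\epsilon\to0$.
Since $\Prob(Y=0)=0$ and $p>1$, we obtain $\E[r]=o(\norm{H}_{\mathrm{L}^p})$, as required.

For $p=1$, choose events $A_n$ with $0<\Prob(A_n)\to0$, which exist because the law of $Q$ is atom-free.
Take $\delta\theta=0$ and $H=-2Y\ind_{A_n}$.
Then $0<\norm{H}_{\mathrm{L}^1}\to0$ while $r=|H|/2$, so Eq.~\eqref{eq:frechet} is not a Fr\'echet derivative on $\R\times\mathrm{L}^1$. \qed

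\end{document}
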